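# The Critical Test Rate for Tracking Contagious Infections with Noisy Tests on Dense Regular Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many tests are needed to track a contagious infection in real time. People marked as infected are isolated, while undetected people infect their contacts. The tracking error counts both undetected infections and isolated healthy people. Tests have independent errors, with false positive probability $p$ and false negative probability $q$, and only their long-term average rate is limited. We work in the limit where the outside infection rate $\lambda$ tends to zero and every pairwise contact rate is $o(\lambda)$. For symmetric regular contact networks, we prove that the least error over all adaptive policies has a sharp threshold at

$$s^*=\frac rD,\qquad D=(1-p)\log\frac{1-p}{q}+p\log\frac{p}{1-q},$$

tests per person per unit time, where $r>0$ is the growth rate of the uncontrolled epidemic. Above $s^*$ the least error is of order $\lambda$. Below $s^*$ it stays bounded away from zero. The infection may pass through any fixed number of exponential stages, all equally detectable. For irregular symmetric networks, we determine the critical rate within a factor that depends only on the test. Finally, for regular networks with exponential recovery and with $p=q$ or $p=0$, we find the exact leading constant of the least error at every rate above $s^*$.

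## I. Introduction

We consider a health care provider that uses imperfect tests to keep an up-to-date record of who is infected in a population of $n$ people. When the disease is contagious, the errors in this record reproduce, because an undetected person creates further undetected infections. The provider can stop this by isolating everyone, but then the record is wrong about all healthy people. We ask for the smallest test rate at which both kinds of error can be kept small.

Bastopcu and Ulukus [1] formulated infection tracking as a timeliness problem. For independent people tested at exponential times, they computed the average difference between the true and the estimated status and optimized the test rates. They studied test errors for independent people, and contagion for two people with perfect tests. They left open contagion among more than two people, as well as gamma distributed durations. Recent work on timely tracking treats better estimators [2], joint Markov sources [3] and index policies [4]. There the sources evolve independently of the estimates, so errors do not reproduce.

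Testing has also been studied as a means of epidemic control, through screening models [5], optimal control of compartmental models [6] and dynamic group testing [7], [8]. The closest work is by Taipale, Kontoyiannis and Linnarsson [9]. They derive critical rates for random testing and observe that concurrent testing performs better. They do not determine the least rate over adaptive policies when false isolation is costly. Hoffmann and Caramanis [10] prove a policy-independent lower bound involving a Kullback–Leibler divergence. It concerns the curing budget on a binary tree with passive noisy observations. Sharp thresholds involving this divergence are also known for noisy group testing of a static population [11].

In this paper, we combine the contagion model and the noisy tests of [1], and we optimize over all adaptive testing and isolation policies. We assume that outside infections are rare and that each single contact is a much smaller risk than the outside world. For example, the population may be well mixed, with $n\lambda\to\infty$. We obtain three results.

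1. On regular networks, the critical test rate is exactly $r/D$ (Theorem 1). This covers gamma distributed infection times with integer shape.
2. On arbitrary symmetric networks with bounded total contact rates, a spectral optimization problem gives the critical rate, and an allocation of tests, within a factor that depends only on $(p,q)$ (Theorem 2).
3. On regular networks with exponential recovery, and for a family of tests that includes $p=q$ and $p=0$, a simple synchronized policy is asymptotically optimal at every rate above $r/D$. Its error has a closed form (Theorem 3).

The first result resembles the data-rate theorem for unstable linear systems [12]. Here, however, a test is worth its Chernoff–Stein exponent [13], not its channel capacity. Our policies combine Wald's sequential test [14] with the concurrent testing proposed in [9]. The main contribution is the converse, Lemma 3, which holds at finite $n$ and uses no mean-field approximation. Its logarithmic potential is in the spirit of the Donsker–Varadhan formula for a principal eigenvalue [15].

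## II. System Model

Person $i$ has a stage $z_i(t)\in\{0,1,\dots,m\}$, where $0$ means healthy. The infection status is $x_i=\mathbb 1\{z_i\ne0\}$. An infection passes through stages $1,\dots,m$, after which the person is healthy and can be infected again. Stage $k$ lasts an exponential time with rate $\mu_k$ and has infectiousness $h_k\in[0,1]$. We set $h_0=0$. The initial stages are independent, and each takes every value with positive probability.

The provider keeps an estimate $\hat x_i(t)\in\{0,1\}$ and isolates the people with $\hat x_i=1$. Write $a_i=1-\hat x_i$. A healthy person $i$ is infected at rate

$$F_i=\lambda+\sum_j\beta_{ij}\,a_ia_j\,h_{z_j}. \tag{1}$$

The contact matrix $\mathbf B=(\beta_{ij})$ is symmetric and nonnegative, with zero diagonal and row sums at most $\beta$. The network is *regular* if every row sum equals $\beta$. For $n=2$, $m=1$ and $h_1=1$, this is the infection model of [1, Section VI].

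A test of a healthy person is positive with probability $p\in[0,\frac12)$. A test of an infected person is negative with probability $q\in(0,\frac12)$. Test errors are independent. Let $P_0$ and $P_1$ be the laws of the result for a healthy and an infected person, and put

$$D=D(P_0\|P_1),\qquad \ell=\log\frac{1-p}{q}.$$

All logarithms are natural.

A *policy* is a sequence of actions at nondecreasing times. Each action tests one person or changes the estimates. The time and the choice of each action may depend on all earlier results and on an independent random seed. The expected number of actions in a bounded interval must be finite. Results are immediate, so a person can be retested at once. Corollary 1 treats delayed results.

For a weight $\theta\in(0,1)$, the average difference is

$$\Delta=\limsup_{t\to\infty}\frac1{nt}\sum_i\int_0^t\mathbb E\big[\theta\,x_i(1-\hat x_i)+(1-\theta)(1-x_i)\hat x_i\big]\,dt'.$$

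Our problem is to find

$$\Delta^*(s)=\inf\Big\{\Delta:\ \limsup_{t\to\infty}\frac{\mathbb E[\text{number of tests in }[0,t]]}{nt}\le s\Big\}. \tag{2}$$

The disease enters our results through

$$L(\sigma)=\sum_{k=1}^m h_k\,\frac{\mu_1\cdots\mu_{k-1}}{(\mu_1+\sigma)\cdots(\mu_k+\sigma)}. \tag{3}$$

This is the expected total infectiousness of a case that is also removed at rate $\sigma$. It is decreasing, and it is log-convex because each nonzero term is. We assume that the reproduction number $\beta L(0)$ exceeds $1$. The growth rate $r>0$ is defined by $\beta L(r)=1$. For $m=1$ and $h_1=1$, it is $r=\beta-\mu_1$.

All limits are taken along a sequence of networks and rates $\lambda$ such that

$$\lambda\to0,\qquad \delta:=\frac{\max_{i,j}\beta_{ij}}{\lambda}\to0. \tag{4}$$

The parameters $m,\mu_k,h_k,\beta,p,q,\theta$ are fixed. The letter $C$ denotes constants that do not depend on $\lambda$ or on the network.

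Some density condition like (4) is needed. On a fixed finite network, outbreaks start at rate $O(\lambda)$ and have bounded mean length, so the error vanishes without any tests.

## III. Average Difference Analysis

In this section, we fix a finite system with $\delta<1$ and any policy that satisfies the constraint in (2).

Choose a sequence of horizons $t\to\infty$ along which the finitely many time averages used below converge, possibly to $\infty$. Write $\langle Z\rangle$ for the limit of $\frac1t\int_0^t\mathbb EZ$. Let $s_i$ be the limiting test rate of person $i$, so that $\frac1n\sum_is_i\le s$. Define

$$\Delta_1=\frac1n\sum_i\langle a_ix_i\rangle,\qquad \varepsilon_i=1-\langle a_i(1-x_i)\rangle,\qquad \varepsilon=\frac1n\sum_i\varepsilon_i.$$

Thus $\theta\Delta_1\le\Delta$, and $\varepsilon_i$ is the fraction of time that $i$ is infected or isolated. Balancing the flows through the stages gives $\langle x_i\rangle\le\langle F_i\rangle\sum_k\mu_k^{-1}$. Hence

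$$\frac1n\sum_i\langle F_i\rangle\le\lambda+\beta\Delta_1,\qquad \varepsilon\le C(\lambda+\Delta). \tag{5}$$

We examine each person with more information than the provider has. Let $\mathcal G_i(t)$ be generated by the seed, all test results up to time $t$, and the paths of all $z_j$, $j\ne i$, up to time $t$. Define

$$\pi_{ik}=\mathbb P(z_i=k\mid\mathcal G_i),\qquad H_i=\sum_kh_k\pi_{ik}.$$

The rate $F_i$ and all the $a_j$ are $\mathcal G_i$-measurable. The relative rates at which posterior mass enters the stages are

$$A_{i1}=\frac{F_i\pi_{i0}}{\pi_{i1}},\qquad A_{ik}=\frac{\mu_{k-1}\pi_{i,k-1}}{\pi_{ik}}\quad(2\le k\le m).$$

We first show that tests can offset these rates only to a limited extent.

**Lemma 1.** *Let $\sigma_i=Ds_i+\beta\delta$. Then $\langle A_{ik}\rangle\le\mu_k+\sigma_i$ for all $i$ and all $k\ge1$.*

**Proof:** We compute the drift of $\log\pi_{ik}$.

Between actions, the stages form a finite Markov chain, and $\mathcal G_i$ observes all coordinates except $i$. The only observed jumps whose rates depend on $z_i$ are infections. For a healthy $j\neq i$, let $R_{jk}$ be the value of $F_j$ when $z_i=k$, and let $\bar R_j=\sum_{k=0}^m\pi_{ik}R_{jk}$. The filter for point process observations [16] gives the following.

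- Between observed jumps, $\frac d{dt}\log\pi_{ik}=A_{ik}-\mu_k+\sum_j(\bar R_j-R_{jk})$.
- An infection of $j$ has $\mathcal G_i$-intensity $\bar R_j$ and multiplies $\pi_{ik}$ by $R_{jk}/\bar R_j$.

By $\log u\le u-1$, the total contribution of $j$ to the drift is

$$\bar R_j-R_{jk}-\bar R_j\log\frac{\bar R_j}{R_{jk}}\ \ge\ -\frac{(\bar R_j-R_{jk})^2}{R_{jk}}\ \ge\ -\frac{\beta_{ij}^2}{\lambda}.$$

These contributions sum to at least $-\beta\delta$.

The time and choice of an action are determined by information already in $\mathcal G_i$. A test of $j\ne i$ does not change $\pi_{ik}$, because $z_j$ is known. A test of $i$ has a result $o$ with conditional law $P=\pi_{i0}P_0+(1-\pi_{i0})P_1$, and it multiplies $\pi_{ik}$ by $P_1(o)/P(o)$. The expected change of $\log\pi_{ik}$ is therefore $-D(P\|P_1)$, which is at least $-D$ by convexity.

The process $\log\pi_{ik}$ falls at rate at most $\mu_k+\beta$, and its downward jumps are bounded. Its total downward movement on a bounded interval is thus integrable. So is its upward movement, since $\log\pi_{ik}\le0$. Taking expectations gives

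$$0\ \ge\ \log\pi_{ik}(0)+\int_0^t\big(\mathbb EA_{ik}-\mu_k-\beta\delta\big)dt'-D\,\mathbb E[\text{tests of }i\text{ in }[0,t]],$$

where $\pi_{ik}(0)>0$ is the prior. Divide by $t$ and take the limit. ∎

Next, we compare a person's infection rate with the posteriors of that person's contacts. Define

$$Q_{ij}=\frac{a_ia_jH_j}{F_i},\qquad \psi(f)=\frac{f}{f+(1-\delta)\lambda}\quad(f\geq 0).$$

The function $\psi$ is increasing, concave and smaller than $1$.

**Lemma 2.** *For every $i$, we have $\sum_j\beta_{ij}\langle Q_{ij}\rangle\le\psi(\langle F_i\rangle-\lambda)$.*

**Proof:** Let $F_i^{j}$ be $F_i$ with the $j$th term in (1) removed. It is $\mathcal G_j$-measurable, and $F_i-\delta\lambda\le F_i^j\le F_i$. Since $H_j=\mathbb E[h_{z_j}\mid\mathcal G_j]$,

$$\mathbb EQ_{ij}\le\mathbb E\frac{a_ia_jH_j}{F_i^j}=\mathbb E\frac{a_ia_jh_{z_j}}{F_i^j}\le\mathbb E\frac{a_ia_jh_{z_j}}{F_i-\delta\lambda}.$$

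Multiplying by $\beta_{ij}$ and summing over $j$ gives $\mathbb E\,\psi(F_i-\lambda)$ on the right. Jensen's inequality completes the proof. ∎

We now multiply these ratios along a contact in both directions. The posterior probabilities of the infected stages cancel.

**Lemma 3.** *For every nonnegative vector $v$,*

$$\sum_{i,j}\beta_{ij}\sqrt{L(\sigma_i)L(\sigma_j)}\,(1-\varepsilon_i-\varepsilon_j)_+^{m+1}\,v_iv_j\ \le\ \sum_i\psi(\langle F_i\rangle-\lambda)\,v_i^2. \tag{6}$$

**Proof:** Put $\hat A_{ik}=A_{ik}/(\mu_k+\sigma_i)$, so that $\langle\hat A_{ik}\rangle\le1$ by Lemma 1. Let $g_{ik}$ be the $k$th term of $L(\sigma_i)$ divided by $L(\sigma_i)$, and let $\alpha_{il}=\sum_{k\ge l}g_{ik}\in[0,1]$.

If $\pi_{i0}>0$, then $\pi_{ik}=F_i\pi_{i0}\,\mu_1\cdots\mu_{k-1}/(A_{i1}\cdots A_{ik})$. The weighted arithmetic–geometric mean inequality gives

$$\frac{H_i}{F_i}=\pi_{i0}L(\sigma_i)\sum_k\frac{g_{ik}}{\hat A_{i1}\cdots\hat A_{ik}}\ \ge\ \pi_{i0}L(\sigma_i)\prod_l\hat A_{il}^{-\alpha_{il}}.$$

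Note that $Q_{ij}Q_{ji}=a_ia_j(H_i/F_i)(H_j/F_j)$. Therefore, with $Z=a_i\pi_{i0}\,a_j\pi_{j0}$,

$$Q_{ij}\,Q_{ji}\prod_{l=1}^m\hat A_{il}^{\alpha_{il}}\hat A_{jl}^{\alpha_{jl}}\ \ge\ L(\sigma_i)L(\sigma_j)\,Z. \tag{7}$$

This inequality is trivial when $Z=0$, so it always holds.

The left side of (7) has $2m+2$ factors. By Jensen's inequality, each factor $\hat A^\alpha$ has average at most $1$. Take the $(2m+2)$th root of (7), average, and apply Hölder's inequality. This gives

$$\langle Q_{ij}\rangle\langle Q_{ji}\rangle\ \ge\ L(\sigma_i)L(\sigma_j)\,\big\langle Z^{1/(2m+2)}\big\rangle^{2m+2}.$$

Since $Z^{1/(2m+2)}\ge Z\ge a_i\pi_{i0}+a_j\pi_{j0}-1$, the last average is at least $(1-\varepsilon_i-\varepsilon_j)_+$. The $(i,j)$ term on the left of (6) is thus at most

$$\beta_{ij}v_iv_j\sqrt{\langle Q_{ij}\rangle\langle Q_{ji}\rangle}\ \le\ \tfrac12\beta_{ij}\big(v_i^2\langle Q_{ij}\rangle+v_j^2\langle Q_{ji}\rangle\big).$$

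Sum over $i,j$, and use the symmetry of $\mathbf B$ and Lemma 2. ∎

Lemma 3 says that a policy with small error cannot make its tests more effective than removing the infections of person $i$ at rate $Ds_i$. The policies of the following section attain this efficiency on regular networks.

## IV. Optimization of Average Difference

### A. Screening and Release

A *screening of depth $b\ge0$* tests one person repeatedly at a single instant. Let $S_k$ be the sum of $\log(P_1(o)/P_0(o))$ over the first $k$ results, and let $N=\min\{k\ge1:S_k\le-b\}$. We stop after $\min\{N,J\}$ tests, where $J=\lceil\log^2\lambda\rceil$. The person *passes* if $N\le J$.

Write $\mathbb E_0$ and $\mathbb P_0$ for a healthy person and $\mathbb P_1$ for an infected one. For a healthy person, $S_k$ has drift $-D$ and downward steps of size $\ell$. Hence $Y=-S_N\in[b,b+\ell]$. Wald's identity and a change of measure give

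$$\mathbb E_0N=\frac{\mathbb E_0Y}{D},\qquad \mathbb P_1(\text{pass})\le\gamma_b:=\mathbb E_0e^{-Y}\le e^{-b}. \tag{8}$$

We have $\gamma_b<1$ even for $b=0$, since $Y=\ell$ when the first result is negative. Let $\xi=\sum_o\sqrt{P_0(o)P_1(o)}<1$. Markov's inequality applied to $e^{S_J/2}$ gives

$$\mathbb P_0(\text{fail})\le e^{b/2}\xi^J=o(\lambda^2)\qquad\text{for }b\le2\log(1/\lambda). \tag{9}$$

Our policies keep a set of *flagged* people, who are marked as infected. The others are marked as healthy unless we say otherwise.

- Unflagged people receive screenings of a fixed depth $b$, at periodic or Poisson times. A person who fails is flagged.
- Flagged people receive screenings of depth $2\log(1/\lambda)$ at Poisson rate $\lambda^{-1/2}$. A person who passes loses the flag.

By (8), an infected person loses the flag at rate at most $\lambda^{3/2}$. Let $y_{ik}(t)$ be the probability that person $i$ is unflagged and in stage $k\geq1$. Apart from the screenings of depth $b$,

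$$\begin{aligned}\dot y_{i1}&\le\lambda+\lambda^{3/2}+\sum_{j,k}\beta_{ij}h_ky_{jk}-\mu_1y_{i1},\\ \dot y_{ik}&\le\lambda^{3/2}+\mu_{k-1}y_{i,k-1}-\mu_ky_{ik}\qquad(k\ge2).\end{aligned} \tag{10}$$

A screening at a fixed time multiplies $y_{ik}$ by at most $\gamma_b$. Poisson screening at rate $\nu_i$ adds $-\nu_i(1-\gamma_b)y_{ik}$ to the right side of (10).

**Lemma 4.** *Suppose that the scheduled screenings have a bounded average rate $\nu$ per person, and that the long-term average of $\frac1n\sum_{i,k}y_{ik}$ is $O(\lambda)$. Then the long-term fraction of people who are healthy and flagged is $o(\lambda)$, and the test rate per person is at most $\nu\,\mathbb E_0Y/D+o(1)$.*

**Proof:** All rates below are long-term averages per person. By (1), infections occur at rate $O(\lambda)$. Hence the infected fraction and the rate of recoveries are $O(\lambda)$.

People become healthy and flagged by recovering or by failing a screening while healthy. By (9), this happens at rate $O(\lambda)$. Each such person loses the flag at rate at least $\lambda^{-1/2}/2$. Their fraction is therefore $O(\lambda^{3/2})$.

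The flagged fraction is thus $O(\lambda)$, and it uses tests at rate $O(\lambda^{1/2}J)=o(1)$.

People become infected and unflagged at rate $O(\lambda)$. Each screening ends this state with probability at least $1-\gamma_b$. These screenings therefore use tests at rate $O(\lambda J)=o(1)$.

All remaining screenings are of healthy unflagged people, and (8) bounds their cost. ∎

### B. The Critical Test Rate

**Theorem 1.** *Consider regular networks satisfying (4). Let $s^*=r/D$, and fix $s>0$.*

*(a) If $s>s^*$, then $\Delta^*(s)=\Theta(\lambda)$.*

*(b) If $s\le s^*$, then*

$$c_0\Big(1-\frac s{s^*}\Big)\le\liminf\Delta^*(s)\le\limsup\Delta^*(s)\le(1-\theta)\Big(1-\frac s{s^*}\Big),$$

*where $c_0>0$ depends neither on $s$ nor on the networks.*

*The upper bounds also hold for irregular networks.*

**Proof:** *Lower bounds.* Take $v=(1,\dots,1)$ in (6). By regularity, the numbers $\beta_{ij}/(n\beta)$ form a probability distribution on pairs with uniform marginals. Jensen's inequality and the log-convexity of $L$ give

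$$\frac1n\sum_{i,j}\beta_{ij}\sqrt{L(\sigma_i)L(\sigma_j)}\ \ge\ \beta\exp\Big(\frac1n\sum_i\log L(\sigma_i)\Big)\ \ge\ \beta L(Ds+\beta\delta).$$

Now use $(1-u)_+^{m+1}\ge1-(m+1)u$, the bounds (5), and the concavity of $\psi$. Every feasible policy satisfies

$$\beta L(Ds+\beta\delta)-C(\Delta+\lambda)\ \le\ \frac{\beta\Delta_1}{\beta\Delta_1+(1-\delta)\lambda}, \tag{11}$$

with $C$ independent of $s$.

The right side is below $1$. For $s\le s^*$, the convexity of $L$ gives $\beta L(Ds)-1\ge\beta|L'(r)|(r-Ds)$. This proves the lower bound in (b).

For (a), either $\Delta>\lambda$, or (11) gives $\Delta_1\ge(L(Ds)-o(1))\lambda$. In both cases $\Delta=\Omega(\lambda)$.

*Upper bounds.* Choose $\chi\in[0,1)$ with $(1-\chi)s^*<s$. Screen all unflagged people at times $T,2T,\dots$ with depth

$$b=r(1-\chi)T+\sqrt T.$$

In addition, mark everyone as infected during the last fraction $\chi$ of each period, without changing the flags.

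Let $y$ be the vector with entries $\frac1n\sum_iy_{ik}$. Let $M_0$ have diagonal entries $-\mu_k$ and entries $\mu_{k-1}$ at $(k,k-1)$. Let $M=M_0+\beta e_1h^{\mathsf T}$, where $h=(h_1,\dots,h_m)^{\mathsf T}$. By (10),

$$\dot y\le My+2\lambda\mathbf 1,$$

and $M_0$ replaces $M$ while everyone is isolated. Both matrices have nonnegative off-diagonal entries, so $y$ is bounded by the solution of the corresponding linear equation.

We have $\det(\zeta I-M)=(1-\beta L(\zeta))\prod_k(\zeta+\mu_k)$. If $\operatorname{Re}\zeta>r$, then $|\beta L(\zeta)|\le\beta L(\operatorname{Re}\zeta)<1$, so $\zeta$ is not an eigenvalue. Hence

$$\|e^{tM}\|_1\le C(1+t)^me^{rt}. \tag{12}$$

Also $\|e^{tM_0}\|_1\le1$, since the columns of $M_0$ have nonpositive sums.

One period therefore multiplies $\|y\|_1$ by at most $C(1+T)^me^{-\sqrt T}$ and adds $O(\lambda)$. Fix $T$ so large that this factor is below $\frac12$ and $(b+\ell)/(DT)<s$. Then $\limsup_t\|y(t)\|_1=O(\lambda)$.

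By Lemma 4, the policy is feasible for small $\lambda$, and $\Delta\le(1-\theta)\chi+O(\lambda)$. Take $\chi=0$ for (a), and let $\chi\downarrow1-s/s^*$ for (b). ∎

Immediate retesting is not needed to reach the threshold. A fixed schedule suffices if the population is isolated while it waits for results.

**Corollary 1.** *Let $s>s^*$, $\tau\ge0$ and $\omega>0$. There is a policy of test rate at most $s$ whose tests are all scheduled in advance, which uses each result only after a delay $\tau$, and which has $\Delta\le\omega+O(\lambda)$.*

**Proof:** Choose $r'\in(r,Ds)$ and $T>\tau$. At each multiple of $T$, give everyone $\lfloor sT\rfloor$ tests and isolate everyone for time $\tau$. For the rest of the period, mark as healthy exactly those with $S_{\lfloor sT\rfloor}\le-r'T$.

An infected person passes with probability at most $e^{-r'T}$. By the law of large numbers, a healthy person fails with a probability $\eta_T$ that tends to zero as $T\to\infty$.

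During a period, the stage fractions among those who pass satisfy $\dot y\le My+\lambda e_1$. Among those who fail, they satisfy $\dot y\le M_0y+\lambda e_1$. One period thus multiplies the expected infected fraction by at most

$$e^{-r'T}\|e^{TM}\|_1+\|e^{TM_0}\|_1$$

and adds $O(\lambda)$. This factor tends to zero as $T\to\infty$, by (12) and because $M_0$ has negative eigenvalues. For a large fixed $T$, the infected fraction is therefore $O(\lambda)$, and $\Delta\le\tau/T+\eta_T+O(\lambda)$. ∎

## V. Average Difference for the Case with Unequal Contact Rates

When people have different total contact rates, the provider must also decide whom to test. For removal rates $d=(d_1,\dots,d_n)\ge0$, let $K(d)$ be the matrix with entries $\beta_{ij}\sqrt{L(d_i)L(d_j)}$. Define

$$d^*=\inf\Big\{\frac1n\sum_id_i:\ d\ge0,\ \|K(d)\|_2\le1\Big\}. \tag{13}$$

The choice $d_i=r$ is feasible, so $d^*\le r$. For $m=1$ and $h_1=1$, the constraint is $\mathbf B\preceq\operatorname{diag}(\mu_1+d_i)$, and (13) is a semidefinite program.

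**Theorem 2.** *Consider any sequence of networks as in Section II that satisfies (4). Let $d_\infty=\limsup d^*$ and $s_c=\inf\{s>0:\Delta^*(s)\to0\}$. Then*

$$\frac{d_\infty}{D}\le s_c\le\frac{\min\{r,\ \Lambda d_\infty\}}{D},\qquad \Lambda=\frac{\ell}{1-e^{-\ell}}.$$

**Proof:** Fix $\omega>0$. Every term of (3) contains the factor $(\mu_1+\sigma)^{-1}$, so

$$L\big(\sigma+\omega(\mu_1+\sigma)\big)\le\frac{L(\sigma)}{1+\omega}. \tag{14}$$

*Lower bound.* Take policies of rate at most $s$ with $\Delta\to0$. Then $\varepsilon\to0$ by (5). Call person $i$ *typical* if $\varepsilon_i\le\sqrt\varepsilon$. At most $n\sqrt\varepsilon$ people are not typical. Set $d_i=\sigma_i+\omega(\mu_1+\sigma_i)$ for typical people and $d_i=\varepsilon^{-1/4}$ for the others.

By (6) and (14), the block of $K(d)$ on the typical people has norm at most $(1+\omega)^{-1}(1-2\sqrt\varepsilon)^{-m-1}$. The remaining entries form a symmetric nonnegative matrix with row sums at most $\beta\sqrt{L(0)L(\varepsilon^{-1/4})}=o(1)$. Hence $d$ is eventually feasible in (13), and

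$$d^*\le(1+\omega)(Ds+\beta\delta)+\omega\mu_1+\varepsilon^{1/4}.$$

Taking the limit and then letting $\omega\downarrow0$ gives $d_\infty\le Ds$.

*Upper bound.* Theorem 1 gives $s_c\le r/D$. For the other bound, take a feasible vector in (13) with mean at most $d^*+\omega$. Replace each $d_i$ by $d_i+\omega(\mu_1+d_i)$, so that $\|K(d)\|_2\le(1+\omega)^{-1}$. Screen person $i$ with depth $0$ at Poisson rate $d_i/(1-\gamma_0)$.

Average (10) along any sequence of horizons for which the averages converge, and put $g_i=\sum_kh_k\langle y_{ik}\rangle$. Then

$$(\mu_1+d_i)\langle y_{i1}\rangle\le2\lambda+(\mathbf Bg)_i,\qquad(\mu_k+d_i)\langle y_{ik}\rangle\le\lambda+\mu_{k-1}\langle y_{i,k-1}\rangle\quad(k\ge2). \tag{15}$$

With $\mathbf L=\operatorname{diag}(L(d_i))$, this implies $g\le\mathbf L\mathbf Bg+C\lambda\mathbf 1$. For $k\geq1$, the matrix

$$(\mathbf L\mathbf B)^k=\mathbf L^{1/2}K(d)^{k-1}\mathbf L^{1/2}\mathbf B$$

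has norm at most $\beta L(0)(1+\omega)^{1-k}$. Iterating the inequality gives $\|g\|_2=O(\lambda\sqrt n)$. By (15), $\frac1n\sum_{i,k}\langle y_{ik}\rangle=O(\lambda)$.

Lemma 4 now gives $\Delta=O(\lambda)$, with test rate at most

$$\frac{\mathbb E_0Y}{D\,\mathbb E_0[1-e^{-Y}]}\cdot\frac1n\sum_id_i+o(1).$$

Since $Y\in[0,\ell]$, concavity gives $Y\le\Lambda(1-e^{-Y})$. Let $\omega\downarrow0$. ∎

## VI. Exact Average Difference Above the Critical Rate

We return to regular networks and take the exponential recovery of [1]. Thus $m=1$, $h_1=1$, $\mu=\mu_1$ and $r=\beta-\mu$. We assume that

$$p=0\qquad\text{or}\qquad\log\frac{1-q}{p}=\kappa\ell\ \text{ for a positive integer }\kappa. \tag{16}$$

The case $p=q$ corresponds to $\kappa=1$. A screening of depth $\ell$ then has a simple form: test until the negative results outnumber the positive ones, and flag the person if this has not happened after $J$ tests.

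**Theorem 3.** *Consider regular networks satisfying (4), with $m=1$, $h_1=1$ and a test satisfying (16). For $s>s^*$, put $\gamma=q/(1-p)$ and $T=\ell/(sD)$. Then*

$$\lim\frac{\Delta^*(s)}{\lambda}=\theta G,\qquad G=\frac1r\left[\frac{(1-\gamma)(e^{rT}-1)}{rT\,(1-\gamma e^{rT})}-1\right]. \tag{17}$$

*This value is approached by screening all unflagged people simultaneously, with depth $\ell$ and a period decreasing to $T$.*

**Proof:** The condition $s>s^*$ is equivalent to $\gamma e^{rT}<1$. Put

$$u_*=\frac{e^{rT}-1}{r(1-\gamma e^{rT})}.$$

The solution of $\dot u=1+ru$ that starts at $\gamma u_*$ reaches $u_*$ at time $T$. Its mean over $[0,T]$ is $G$.

*Step 1: the upper bound.* Under (16), a screening of depth $\ell$ has $Y=\ell$ exactly. Use a period $T'$ slightly larger than $T$. The mean $y$ of the $y_{i1}$ satisfies $\dot y\le\lambda+\lambda^{3/2}+ry$, and each screening multiplies it by at most $\gamma$. Its long-term average is therefore at most $(1+o(1))\lambda G'$, where $G'$ is $G$ with $T'$ in place of $T$. By Lemma 4, the policy is eventually feasible and $\Delta\le\theta\lambda G'+o(\lambda)$. Let $T'\downarrow T$.

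*Step 2: a potential function.* Let $c=u_*(1+\gamma+r\gamma u_*)$. Define $V$ by $V(0)=0$ and

$$V'(u)=\frac{c-u}{1+ru}\quad(u\le u_*),\qquad V'(u)=\gamma V'(\gamma u)\quad(u>u_*).$$

Substitution gives $V'(\gamma u_*)=u_*$ and $V'(u_*)=\gamma u_*$. Thus $V'$ is continuous, positive and decreasing. The recursion gives

$$V(u)\le C\log(2+u),\qquad V'(u)\le\frac C{1+u},\qquad|V''(u)|\le\frac C{(1+u)^2}\ \text{ a.e.} \tag{18}$$

We claim that

$$(1+ru)V'(u)\ge c-\min\{u,c\}. \tag{19}$$

Equality holds for $u\le u_*$. For $u>u_*$, choose $k\geq1$ such that $u_0=\gamma^ku\in(\gamma u_*,u_*]$. Since $V'(u_0)\le u_*<u$,

$$(1+ru)V'(u)=(\gamma^k+ru_0)V'(u_0)=c-u_0-(1-\gamma^k)V'(u_0)\ge c-u.$$

The left side is also positive, which proves (19).

Next, let $W(u)=V(u)-V(\gamma u)$. For $u\le u_*$,

$$W'(u)=\frac{(1-\gamma)\big(c-(1+\gamma)u-r\gamma u^2\big)}{(1+ru)(1+r\gamma u)}\ge0.$$

For $u\ge u_*$, the function $W$ is constant. The substitution $du=(1+ru)\,dt$ shows that its value there is $T(c-G)$.

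If $p>0$, the monotonicity of $W$ gives $V(\gamma^{-\kappa}u)-V(u)\ge\kappa W(u)$. Also $1-p-p\kappa=D/\ell$. Hence

$$\mathbb E_0V\Big(u\,\frac{P_1(o)}{P_0(o)}\Big)-V(u)\ \ge\ -\frac D\ell W(u)\ \ge\ -\frac{c-G}{s}. \tag{20}$$

If $p=0$, then $D=\ell$ and the left side equals $-W(u)$, so (20) holds again.

*Step 3: the drift.* By Step 1, it suffices to consider feasible policies with $\Delta=O(\lambda)$. We use the notation of Section III, and (5) gives $\varepsilon=O(\lambda)$. Write

$$\pi_i=\pi_{i1},\qquad u_i=\frac{\pi_i}{\lambda(1-\pi_i)},\qquad\Phi_i=(1-\pi_i)V(u_i).$$

We set $\Phi_i=0$ when $\pi_i=1$. This is the continuous extension, and the value $\pi_i=1$ can occur only at the instant of a test. By concavity, $0\le\Phi_i\le V(1/\lambda)\le C\log(1/\lambda)$.

Suppose that an observation has laws $P^0$ and $P^1$ given $x_i=0$ and $x_i=1$. By Bayes' rule, the conditional mean of $\Phi_i$ after the observation is $(1-\pi_i)\,\mathbb E_{P^0}V(u_iP^1/P^0)$. The potential therefore changes in three ways.

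- A test of $i$ lowers $\Phi_i$ by at most $(c-G)/s$ in expectation, by (20).
- Infection and recovery of $i$ contribute $F_i(1-\pi_i)-\mu\pi_i$ to $\dot\pi_i$. They contribute at least $X_i-F_i\Phi_i$ to the drift of $\Phi_i$, where $X_i=V'(u_i)(F_i/\lambda-\mu u_i)$.
- For a healthy contact $j$, put $R=R_{j0}\ge\lambda$ and $w=\beta_{ij}a_ia_j$. The filter in Lemma 1 gives the contribution
$$(1-\pi_i)\Big[R\big(V(u_i+u_iw/R)-V(u_i)\big)-wu_iV'(u_i)\Big].$$
By (18), this is at least $-Cw^2/R$. The sum over $j$ is at least $-C\delta$.

Since $\Phi_i$ is bounded, its long-term drift is zero. By (5), the mean over $i$ of $\langle F_i\Phi_i\rangle$ is $O(\lambda\log(1/\lambda))$. Therefore

$$\frac1n\sum_i\langle X_i\rangle\le c-G+o(1). \tag{21}$$

*Step 4: a pointwise bound.* Define

$$v_i=\frac{a_i\pi_i}{\lambda},\qquad f_i=\frac1{\beta\lambda}\sum_j\beta_{ij}a_jx_j.$$

Both lie in $[0,1/\lambda]$, and both have average $\Delta_1/\lambda$ over time and people. We claim that

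$$X_i\ge c-v_i+\beta\big(V(f_i)-V(v_i)\big)-C\log(1/\lambda)\,\big(1-a_i(1-\pi_i)\big). \tag{22}$$

First suppose that $a_i=1$ and $\pi_i\le\frac12$. Then $F_i/\lambda=1+\beta f_i$. By (19) and concavity,

$$\begin{aligned}X_i&=(1+ru_i)V'(u_i)+\beta V'(u_i)(f_i-u_i)\\&\ge c-\min\{u_i,c\}+\beta\big(V(f_i)-V(u_i)\big).\end{aligned}$$

Here $v_i=(1-\pi_i)u_i$. Thus $\min\{u_i,c\}\le v_i+c\pi_i$, and $V(u_i)-V(v_i)\le2\pi_iv_iV'(v_i)\le C\pi_i$. This gives (22).

In every other case, $1-a_i(1-\pi_i)\ge\frac12$. Then (22) follows from $X_i\ge-\mu u_iV'(u_i)\ge-C$ and $V(f_i)\le C\log(1/\lambda)$.

*Step 5: averaging over contacts.* Let $f_i^j$ be $f_i$ with its $j$th term removed. It is $\mathcal G_j$-measurable, and $0\le f_i-f_i^j\le\delta/\beta$. By concavity,

$$V(v_j)\le V(f_i^j)-f_i^jV'(f_i^j)+V'(f_i^j)\,v_j.$$

After taking expectations, we may replace $v_j$ in the last term by $a_jx_j/\lambda$. The function $V(f)-fV'(f)$ is nondecreasing, and $V'$ is Lipschitz. Hence

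$$\mathbb EV(v_j)\le\mathbb E\Big[V(f_i)-f_iV'(f_i)+\big(V'(f_i)+C\delta\big)\frac{a_jx_j}{\lambda}\Big].$$

Multiply by $\beta_{ij}/(n\beta)$ and sum over $i,j$. By regularity,

$$\frac1n\sum_i\langle V(f_i)-V(v_i)\rangle\ge-C\delta\,\frac{\Delta_1}{\lambda}=-o(1).$$

The last term of (22) has average $-C\varepsilon\log(1/\lambda)=o(1)$. Averaging (22) thus gives

$$\frac1n\sum_i\langle X_i\rangle\ge c-\frac{\Delta_1}{\lambda}-o(1).$$

Together with (21), this yields $\Delta_1/\lambda\ge G-o(1)$. Since $\Delta\ge\theta\Delta_1$, the proof is complete. ∎

## VII. Numerical Results

In this section, we evaluate the formulas for $m=1$, $h_1=1$, $\mu=0.2$ and $\beta=0.3$ per day. The reproduction number is $1.5$, and $r=0.1$ per day.

The first example compares $s^*$ with the reference rate $r/(1-q)$. This is the random testing rate of [9] divided by the sensitivity, so it ignores the cost of false positives. Rates are in tests per person per day.

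| $p$ | $q$ | $D$ | $s^*=r/D$ | $r/(1-q)$ |
|---|---|---|---|---|
| 0.1 | 0.1 | 1.758 | 0.057 | 0.111 |
| 0.2 | 0.2 | 0.832 | 0.120 | 0.125 |
| 0.4 | 0.4 | 0.081 | 1.233 | 0.167 |
| 0.01 | 0.3 | 1.139 | 0.088 | 0.143 |
| 0.3 | 0.01 | 2.616 | 0.038 | 0.101 |

The reference rate can err in either direction. For $p=q=0.1$, it is almost twice what is needed. For $p=q=0.4$, no policy has vanishing error even at seven times the reference rate. The last two tests have the same channel capacity, but their critical rates differ by a factor of $2.3$. For the first three tests, the factor $\Lambda$ in Theorem 2 is $2.47$, $1.85$ and $1.22$.

The second example evaluates (17) for $p=q=0.1$. At $s=0.2$, $0.1$ and $0.06$, the screening period $T$ is $6.25$, $12.5$ and $20.8$ days, and $G$ is about $5.6$, $18.9$ and $269$ days. By (17), $G$ grows like $(s-s^*)^{-1}$ as $s\downarrow s^*$.

## VIII. Conclusion and Discussion

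We determined the test rate needed to track a contagious infection on dense regular networks with rare outside infections. In the limit (4), the optimal error vanishes if and only if $sD\ge r$. Only the growth rate of the disease and one divergence of the test enter this condition. The converse covers contact tracing, preventive isolation and arbitrary Bayesian inference, so none of these lowers the threshold in this regime.

Several questions remain. On irregular networks, our bounds differ by the factor $\Lambda$. We have proved the exact constant (17) only for one stage and under (16). Our threshold-achieving policies test in bursts, so under a limit on the peak test rate the converse still holds but may not be tight. Finally, we assumed independent test errors and equal sensitivity in all stages. Errors that persist across repeated tests, or an undetectable latent stage, would need a separate analysis.
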